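\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Release Delay Is Asymptotically Unnecessary\\ for Cost Sharing a Large Public Project}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a binary excludable public project with cost $c\ge1$ and $n$ agents
with values in $[0,1]$. Guo et al.\ finance such a project by releasing it late
to the agents who do not pay, and seek to minimize the maximum delay and the
total delay. We compare their model with {\em all-or-nothing mechanisms}, which
serve each agent at once or never. The expected maximum delay of such a
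mechanism is the probability that anybody is left out.

Suppose first that the values are i.i.d.\ from a fixed atomless distribution
with $F(z)\ge\kappa z$ for some $\kappa>0$, and let $R^*$ be its monopoly
revenue. Let $c\to\infty$ with $\limsup c/(nR^*)<1$. We prove that every
mechanism with delays is matched in both objectives simultaneously, up to a
factor $1+o(1)$, by an all-or-nothing mechanism. The latter is deterministic,
strategy-proof, individually rational and exactly budget balanced, even if the
former satisfies only the Bayesian constraints. The optimal probability of
serving everybody at once is $1-(1+o(1))c/(nR^*)$. For a fixed cost, delays
improve the optimal expected maximum delay by at most a constant factor, and for
some priors they do improve it.

Without a prior, we give a lottery over strategy-proof, individually rational
and exactly budget balanced all-or-nothing mechanisms. On every type profile, it
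leaves somebody out with probability at most $1+O(c^{-1/4})$ times the optimal
deadline of that profile. The leading constant $1$ is optimal.
\end{abstract}

\section{Introduction}

In the public project problem, a group of agents must decide whether to build a
nonrivalrous good and how to split its cost. The project is {\bf excludable} if
agents can be denied access to it. Once it is built, denying access is pure
waste. But an agent who is sure to get access has no reason to pay, so a
mechanism that covers the cost through voluntary payments cannot always be
efficient.

Guo, Goel, Wang, Yang and Babar~\cite{Guo2023} replace exclusion by {\bf delay}.
Their leading application is the joint purchase of security information. Paying
agents receive it immediately, and the others receive it at a deadline. The
objectives are the {\em max-delay}, which is the longest wait, and the {\em
sum-delay}, which is the total wait. A suitable deadline drives the expected
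max-delay to zero as the population grows, whereas the serial cost sharing
mechanism~\cite{Moulin1994} keeps it bounded away from zero.

How much of this gain is due to delay? Call a mechanism {\bf all-or-nothing} if
it serves each agent immediately or never. Its max-delay is $1$ as soon as one
agent is left out. To compete with a short deadline, it must give the project to
{\em every} agent on almost every type profile, and still collect the full cost
from agents who are free to report zero. One could read a delay as a probability
of exclusion, but that lottery is truthful only in expectation: an agent who saw
a favorable coin would stop paying. We show that the task can be done
deterministically, in dominant strategies and with exact budget balance.

We begin with a known prior. Values lie in $[0,1]$, the cost is $c\ge1$, and
$R^*$ is the best revenue from posting a price to one agent. Values are i.i.d.\
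from an atomless distribution with $F(z)\ge\kappa z$, which covers the priors
assumed in~\cite{Guo2023}. We introduce the {\bf wheel mechanisms}. As
$c\to\infty$, they serve everybody except with probability
$(1+o(1))\min\{1,c/(nR^*)\}$, and no mechanism with delays has an asymptotically
smaller expected max-delay (Theorem~\ref{thm:max}). For example, with uniform
values and cost $n/20$, the optimal probability of an exactly efficient outcome
tends to $4/5$. Serial cost sharing serves everybody with probability
$(19/20)^n$.

Our main result, Theorem~\ref{thm:equiv}, applies to every mechanism with delays
and to both objectives at once. Let $c\to\infty$ with $\limsup c/(nR^*)<1$. Then
any such mechanism, even one that is only Bayesian incentive compatible and
covers the cost only in expectation, can be replaced by a deterministic wheel
mechanism. The expected max-delay and sum-delay grow by a factor of at most
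$1+o(1)$, and the average delay of each type grows by at most $o(c/n)$. The
assumption $c\to\infty$ cannot be dropped (Section~\ref{sec:fixed}). For a fixed
cost, wheel mechanisms still attain the optimal order $1/n$ for the expected
max-delay.

We then remove the prior. The benchmark of~\cite{Guo2023} is the {\em optimal
deadline} $D^*$ of a type profile. Their randomized mechanism has expected
max-delay at most $4D^*$, and its free riders always wait. Under our {\bf
sampled wheel mechanism}, the probability that anybody waits at all is at most
$(1+O(c^{-1/4}))D^*$ on every profile (Theorem~\ref{thm:priorfree}). The ratio is
bounded for all $c\ge1$ and tends to the optimal value $1$. For small $c$, our
bound is larger than $4$.

The idea is as follows. An agent pays only if she would be excluded after
lowering her report. So next to every profile at which the project is built,
there are profiles at which somebody is excluded. We choose the payers so that
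all their deviations lead into one small set of profiles. On that set many agents
are excluded together, and off it nobody is.

\section{Related Research}

The delay model and the optimal deadline benchmark are due to Guo, Yang and
Babar~\cite{Guo2018} and Guo et al.~\cite{Guo2023}. For $c=1$, the latter paper
determines the asymptotically optimal expected sum-delay and proves that the
expected max-delay can vanish. One of its proofs charges the first few agents who
accept a fixed price and serves all later agents for free. Wang et
al.~\cite{Wang2021} use a similar example. These are special cases of our
Definition~\ref{def:payer}, but they exclude somebody with constant probability.

For the all-or-nothing model, Ohseto~\cite{Ohseto2000} characterized the largest
unanimous mechanisms under two extra axioms, demand monotonicity and access
independence. Wang et al.~\cite{Wang2021} optimize within that family. Our
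mechanisms lie outside it, as they must by Proposition~\ref{prop:unanimous}.
Mass\'o et al.~\cite{Masso2015} and Dobzinski et al.~\cite{Dobzinski2018} study
worst-case efficiency losses. In large economies, Mailath and
Postlewaite~\cite{Mailath1990} showed that provision collapses without
exclusion, because few agents can be pivotal. We use that observation in our
lower bound. Norman~\cite{Norman2004} showed that with exclusion a fixed fee is
asymptotically optimal for welfare. A fixed fee leaves out the low types on every
profile.

Making many errors coincide is the principle behind Ebert's hat
puzzle~\cite{Ebert1998}. Aggarwal et al.~\cite{Aggarwal2005} used a different hat
puzzle to derandomize auctions. With a single payer, our combinatorial problem is
that of finding a sparse Tur\'an system, or an asymmetric covering code. We take
two ideas from that literature. Sums of labels go back to Kim and
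Roush~\cite{Kim1983} and Frankl and R\"odl~\cite{Frankl1985}. Passing failures to
a smaller instance is the recursion of Cooper, Ellis and Kahng~\cite{Cooper2002}
and Pikhurko~\cite{Pikhurko2024}; see Gao et al.~\cite{Gao2026} for a recent
improvement. We need a version with many payers, several prices, an exact total
payment and overhead tending to $1$, and we prove it in full. Choosing a price
from a random sample is standard in competitive auctions~\cite{Goldberg2006}.

\section{Model Description}

There are $n$ agents and a project of cost $c\ge1$. Agent $i$ has a private type
$v_i\in[0,1]$. The model of~\cite{Guo2023} is the case $c=1$, and a large $c$
means that each agent is small compared with the project. A mechanism decides
whether to build, and gives agent $i$ a release time $t_i\in[0,1]$ and a payment
$p_i$. Her utility is $v_i(1-t_i)-p_i$. If the project is not built, then $t_i=1$
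for all $i$. The max-delay is $\max_it_i$ and the sum-delay is $\sum_it_i$.

A deterministic mechanism is {\em feasible} if its payments are nonnegative and
it satisfies the following on every type profile.
\begin{itemize}
\item Strategy-proofness: no agent gains by misreporting.
\item Individual rationality: every truthful agent has nonnegative utility.
\item Ex post budget balance: the payments sum to exactly $c$ if the project is
built, and to $0$ otherwise.
\end{itemize}
A randomized mechanism is feasible if it is a lottery over deterministic feasible
mechanisms. A mechanism is {\em all-or-nothing} if always $t_i\in\{0,1\}$. We say
that agent $i$ is {\em served} if $t_i=0$ and {\em excluded} if $t_i=1$.

In Section~\ref{sec:expected}, the types are i.i.d.\ with distribution function
$F$. We assume that $F$ is atomless and that $F(z)\ge\kappa z$ on $[0,1]$ for
some $\kappa>0$. This holds for every positive continuous density. Let
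\[
q(o)=1-F(o),\qquad R(o)=o\,q(o),\qquad R^*=R(o^*)=\max_oR(o).
\]
In asymptotic statements $F$ is fixed, $n\to\infty$, and $c$ may depend on $n$.

We compare ourselves with a much larger class. A possibly randomized mechanism is
{\em Bayesian feasible} if truthful reporting is a Bayes--Nash equilibrium, every
type has nonnegative expected utility, and the expected total payment is at least
$c$ times the probability of building. Its {\em delay curve} is
\[
t(z)=\frac1n\sum_{i}E[\,t_i\mid v_i=z\,].
\]
Its expected sum-delay is $n\int t\,dF$.

We write $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. We use the Chernoff bound in
the following form. If $X$ is binomial with mean at least $\lambda$, and
$\lambda\ge L>0$, then
\begin{equation}\label{eq:chernoff}
\Pr(X\le L)\le\exp\left(-\frac{(\lambda-L)^2}{2\lambda}\right).
\end{equation}

\section{Minimizing Expected Max-Delay and Sum-Delay}\label{sec:expected}

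\subsection{Wheel Mechanisms}

This subsection does not use the prior. We start with a family of mechanisms that
are feasible however the payers are chosen.

\begin{definition}[Payer Rule Mechanisms]\label{def:payer}
Each agent $i$ has a fixed price $o_i\in(0,1]$. A {\bf payer rule} specifies an
upward closed family of sets of agents, called {\bf solvent}. For each solvent
$S$, it specifies a solvent subset $P(S)\subseteq S$ with
$\sum_{i\in P(S)}o_i=c$.

Let $S=\{i:v_i\ge o_i\}$ be the set of {\bf willing} agents. The project is built
if and only if $S$ is solvent. Agent $i$ is treated as follows.
\begin{itemize}
\item If $S+i$ is not solvent, she is excluded and pays nothing.
\item If $i\in P(S+i)$, she is offered the price $o_i$. She is served and pays
$o_i$ if she is willing. Otherwise she is excluded and pays nothing.
\item In the remaining case, she is served for free.
\end{itemize}
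A solvent set $S$ is {\bf exposed} if $i\in P(S+i)$ for some $i\notin S$.
\end{definition}

\begin{proposition}\label{prop:feasible}
Payer rule mechanisms are feasible and all-or-nothing. If the set of willing
agents is solvent and not exposed, then every agent is served.
\end{proposition}

\begin{proof}
The set $S+i$ does not depend on $i$'s report. So she faces a posted price
$\infty$, $o_i$ or $0$, which gives strategy-proofness and individual
rationality. If $S$ is solvent, the agents who pay are exactly $P(S)$, and they
pay $c$ in total. Suppose $S$ is not solvent. The members of $S$ are excluded. If
$i\notin S$ and $S+i$ is solvent, then $i\in P(S+i)$, since otherwise $S$ would
contain the solvent set $P(S+i)$. Hence nobody is served and nobody pays.

Finally, if $S$ is solvent then its members are served. If it is also not
exposed, then all other agents are served for free.
\end{proof}

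We want a payer rule that exposes few sets. Place the agents at random on a
circle. The sum of the willing agents' positions gives a pointer, and the willing
agents just behind the pointer pay. When a payer withdraws, her position is
subtracted from the sum, so the pointer lands near $0$ whoever she is. Too few
agents may stand behind the pointer, so we keep smaller wheels as backups.

\begin{definition}[The Wheel]\label{def:wheel}
Let $G_1,G_2,\ldots$ be finitely many disjoint groups of agents. Group $G_g$ has
a common price $o_g$ and a positive integer quota $L_g$, with $\sum_gL_go_g=c$. A
set is solvent if it has at least $L_g$ members of each $G_g$. Fix a {\bf width}
$w\in(0,1]$ and a number $\eta\in(0,1/4]$. Let $J\ge0$ be the integer with
$\eta^{J+1}<w\le\eta^J$.

The following are drawn independently. Each agent $i$ gets a {\bf tier}
$\ell\ge0$ with probability $(1-\eta)\eta^\ell$, and a uniform label
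$x_i\in\mathbb R/\mathbb Z$. Each tier $\ell$ gets a uniform offset
$y_\ell\in\mathbb R/\mathbb Z$. Put
\[
h_\ell(S)=y_\ell+\sum_{j\in S\text{ of tier }\ell}x_j\pmod 1.
\]
An agent $i\in S$ of tier $\ell\le J$ is a {\bf candidate} in $S$ if
$h_\ell(S-i)\in[0,w\eta^{-\ell})$. Tier $\ell\le J$ {\bf succeeds} in $S$ if it
has at least $L_g$ candidates from each $G_g$, and {\bf fails} otherwise.

For solvent $S$, the set $P(S)$ consists of the $L_g$ lowest-numbered candidates
of each group in the first tier that succeeds. If all tiers fail, it consists of
the $L_g$ lowest-numbered members of each $S\cap G_g$.
\end{definition}

\begin{proposition}\label{prop:wheel}
Fix a set $S$ and let $\lambda_g=(1-2\eta)w|S\cap G_g|$. Suppose that
$\lambda_g\ge L_g$ for every $g$, and that
\[
\varphi:=\sum_g\varphi_g\le\eta^5,\qquad\text{where }
\varphi_g=\exp\left(-\frac{(\lambda_g-L_g)^2}{2\lambda_g}\right).
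\]
Then $S$ is solvent, and the wheel exposes it with probability at most
$(1+2\eta)w$.
\end{proposition}

\begin{proof}
The set is solvent because $|S\cap G_g|\ge\lambda_g\ge L_g$.

Condition on the tiers. Because of the offsets, the values $h_\ell(S)$ are
jointly independent of the labels. Hence the values
$h_\ell(S-i)=h_\ell(S)-x_i$, with $i\in S$ and $\ell$ the tier of $i$, are
independent and uniform. Removing the conditioning, the members of $S$ behave
independently. For every $\ell\le J$, each is a candidate of tier $\ell$ with
probability $(1-\eta)\eta^\ell\cdot w\eta^{-\ell}=(1-\eta)w$.

We claim that any $j$ given tiers all fail in $S$ with probability at most
$\varphi^j$. If they fail, assign to each of them a group whose quota it misses.
Fix such an assignment, and say it uses group $g$ for $j_g$ tiers. When
$j_g\ge1$, the number of candidates from $G_g$ in those tiers is binomial with
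mean at least $j_g\lambda_g$, and it has to be below $j_gL_g$. By
\eqref{eq:chernoff} and independence across groups, this happens for all these
groups with probability at most $\prod_g\varphi_g^{j_g}$. Summing over
assignments gives $\varphi^j$.

Now suppose that $i\notin S$ and $i\in P(S+i)$. Every tier other than $i$'s has
the same candidates in $S$ and in $S+i$. There are three cases. In each we find
an event that does not depend on $i$.

{\em Some tier succeeds in $S+i$.} The first such tier $\ell$ is $i$'s, and $i$
is a candidate. So $h_\ell(S)\in[0,w\eta^{-\ell})$, and tiers $0,\ldots,\ell-1$
fail in $S$. The second event does not involve $y_\ell$. Both events hold for
some $\ell$ with probability at most
\[
\sum_{\ell\ge0}w\eta^{-\ell}\varphi^\ell\le\frac{w}{1-\eta^4}\le(1+\eta)w.
\]

{\em All tiers fail in $S+i$, and $J\ge1$.} At least $J$ of the $J+1$ tiers fail
in $S$. This has probability at most
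$(J+1)\varphi^J\le\eta^{4J}\le\eta^{J+2}\le\eta w$.

{\em All tiers fail in $S+i$, and $J=0$.} Here $w>\eta$. For some $g$, some arc
$(a,a+w]$ contains fewer than $L_g$ labels of tier $0$ members of $S\cap G_g$.
Fix $\lceil1/(\eta w)\rceil\le2\eta^{-2}$ equally spaced arcs of the form
$(b,b+(1-\eta)w]$. Every arc $(a,a+w]$ contains one of them. The number of such
labels in a fixed one is binomial with mean $(1-\eta)^2w|S\cap G_g|\ge\lambda_g$.
So the probability is at most $2\eta^{-2}\varphi\le\eta^2\le\eta w$.

Only one of the last two cases applies to a given $w$, which proves the bound.
\end{proof}

\begin{corollary}\label{cor:single}
There is a function $\Lambda(L)=L+O(\sqrt{L\ln(2L)})$ with the following
property. Let $L\ge c$ be an integer, give all agents the price $c/L$, and let
the solvent sets be those of size at least $L$. There is a random payer rule
under which each nonempty set $S$ is insolvent or exposed with probability at
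most $\Lambda(L)/|S|$.
\end{corollary}

\begin{proof}
Put $\eta=1/(4L)$, $a=5\ln(4L)$ and $\lambda=L+\sqrt{2La}+2a$. Then
$(\lambda-L)^2\ge2a\lambda$ and $e^{-a}=\eta^5$. Let
$\Lambda(L)=\lambda(1+2\eta)/(1-2\eta)$.

Whether a set of size $k$ is exposed depends only on the rule for sets of size
$k+1$. If $(1-2\eta)k\ge\lambda$, use for those sets the wheel with one group and
width $\lambda/((1-2\eta)k)$, and apply Proposition~\ref{prop:wheel}. Otherwise
$k<\Lambda(L)$, and any rule will do.
\end{proof}

We call the resulting mechanism the {\em single price wheel mechanism} with $L$
payers.

\subsection{Max-Delay: Asymptotic Optimality}

\begin{theorem}\label{thm:max}
\begin{enumerate}
\item[(a)] For all $n$ and $c\ge1$, there is a deterministic feasible
all-or-nothing mechanism with expected max-delay at most
\[
\left(1+K\sqrt{\frac{\ln(2c)}{c}}\right)\frac{c}{nR^*},
\]
where $K$ is an absolute constant.
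\item[(b)] For any sequence of costs $c\ge1$, every Bayesian feasible mechanism
has expected max-delay at least $(1-o(1))\min\{1,c/(nR^*)\}$.
\end{enumerate}
\end{theorem}

Part (a) comes from Corollary~\ref{cor:single}. For part (b), and for the next
subsection, we extract a price list from an arbitrary mechanism. It is a measure
$\nu$, where $\nu(A)$ is the length of time sold at unit prices in $A$. We write
$|\nu|$ for its total mass.

\begin{proposition}\label{prop:menu}
Let $1\le c\le nR^*$ and $c/(2n)\le\delta\le1$, with $\delta/c\to0$. Consider a
Bayesian feasible mechanism with delay curve $t$ and expected max-delay at most
$\delta$. There is a measure $\nu$ on $(0,1]$ such that
\[
\nu((z,1])\le t(z)\ \text{ for all }z,\qquad
|\nu|\le(1+o(1))\delta,\qquad
n\int R\,d\nu\ge(1-o(1))c.
\]
\end{proposition}

\begin{proof}
By Myerson's characterization~\cite{Myerson1981}, each agent's expected delay is
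nonincreasing in her type, and her expected utility at type $v$ is that at type
$0$ plus the integral of her expected consumption over $[0,v]$. The utility at
type $0$ is nonnegative. So the expected payment of type $v$, averaged over the
agents, is at most
\begin{equation}\label{eq:payment}
\int_0^v\bigl(t(z)-t(v)\bigr)\,dz.
\end{equation}
Put $u=\delta/c$ and $z_0=1/(n\sqrt u)$. Then $u\to0$, $u\le\delta$ and
$z_0\le\sqrt{2/n}$.

{\em Low types.} Let $T=\max_it_i$, and let $N$ be the number of types at most
$z$, where $z>0$. Monotonicity gives
\[
nF(z)\,t(z)\le E\sum_{i:v_i\le z}t_i\le E[NT].
\]
Take $s\in(0,1]$ and $a=(1+s)nF(z)+s^{-1}\ln(1/\delta)$. Since $0\le T\le1$, we
have $NT\le aT+s^{-1}e^{s(N-a)}$. Since $e^s-1\le s+s^2$, we have
$Ee^{s(N-a)}\le\delta$. Therefore $E[NT]\le(a+1/s)\delta$, and
\[
t(z)\le\delta\left(1+s+\frac{\ln(e/\delta)}{s\kappa nz}\right).
\]
At $z=z_0$ we use $s=u^{1/4}$. To integrate, we use $t\le1$ on $[0,\delta z_0]$
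and $s=1$ on $[\delta z_0,z_0]$. As $n\delta z_0=c\sqrt u$ and
$\delta\ln^2(e/\delta)=O(\sqrt\delta)=O(c\sqrt u)$, we get
\begin{equation}\label{eq:low}
t(z_0)\le(1+o(1))\delta,\qquad
n\int_0^{z_0}t(z)\,dz\le3c\sqrt u+\frac{\delta\ln^2(e/\delta)}{\kappa}=o(c).
\end{equation}

{\em High types.} Let $\beta$ be the probability of not building. Choose $z_1$
with $q(z_1)=z_0$. For large $n$ we have $z_0<o^*<z_1$. The number $N'$ of types
at least $z_1$ has mean $nz_0=u^{-1/2}$ and variance at most $nz_0$. Hence
\[
nz_0\,t(z_1)\ge E\sum_{i:v_i\ge z_1}t_i\ge
E[N'\mathbf 1_{\text{not built}}]\ge nz_0\beta-\sqrt{nz_0},
\]
so $t(z_1)\ge\beta-u^{1/4}$.

{\em The price list.} Let $\tilde t(z)=t(\max\{z,z_0\})$. Define $\mu$ on $(0,1]$
by $\mu((z,1])=\tilde t(z+)-t(1)$ for $0\le z<1$. For $0<z\le v$,
\[
t(z)-t(v)\le t(z)\mathbf 1_{z<z_0}+\mu([z,v]).
\]
So \eqref{eq:payment} is at most
$\int_0^{z_0}t(z)\,dz+\int_{(0,v]}o\,d\mu(o)$. Take expectations over $v$ and use
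the budget constraint and \eqref{eq:low}. This gives
\[
(1-\beta)c\le o(c)+n\int R\,d\mu.
\]
Let $\nu$ be the restriction of $\mu$ to $(0,z_1)$, plus an atom at $o^*$ of mass
\[
b=t(1)+\mu([z_1,1])\ge t(z_1).
\]
Then $|\nu|=t(z_0)$. For $z<z_1$ we have $\nu((z,1])\le\tilde t(z+)\le t(z)$, and
for $z\ge z_1$ we have $\nu((z,1])=0$. The restriction lowers $n\int R\,d\mu$ by
at most $nz_0t(z_0)=o(c)$. The atom adds $nR^*b\ge cb\ge\beta c-o(c)$. Hence
$n\int R\,d\nu\ge c-o(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
(a) Use the single price wheel mechanism with $L=\lceil c/o^*\rceil$. Its price
is at most $o^*$, so $|S|$ is binomial with success probability
$q'\ge R^*/o^*$. Recall that $E[1/(|S|+1)]\le1/(nq')$. By
Proposition~\ref{prop:feasible} and Corollary~\ref{cor:single}, somebody is
excluded with probability at most
\[
E\min\left\{1,\frac{\Lambda(L)}{|S|}\right\}
\le E\,\frac{\Lambda(L)+1}{|S|+1}
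\le\frac{(\Lambda(L)+1)\,o^*}{nR^*}.
\]
Since $L\ge c$ and $Lo^*\le c+1$, this has the stated form. Some realization of
the payer rule does at least as well as the average, and we fix it.

(b) Lowering the cost preserves Bayesian feasibility, so we may assume
$c\le nR^*$. Suppose that for some $\epsilon\in(0,1/2)$ and infinitely many $n$,
the expected max-delay is at most $\delta=(1-\epsilon)c/(nR^*)$.
Proposition~\ref{prop:menu} applies and gives
$(1-o(1))c\le nR^*|\nu|\le(1-\epsilon+o(1))c$, a contradiction.
\end{proof}

\begin{corollary}
Let $c=\gamma n$ with $0<\gamma<R^*$. The optimal probability of an ex post
efficient outcome tends to $1-\gamma/R^*$. This holds both among Bayesian
feasible mechanisms and among deterministic feasible all-or-nothing mechanisms.
\end{corollary}

\begin{proof}
The mean type is at least $R^*$. So with probability $1-o(1)$, all types are
positive and their sum exceeds $c$. The outcome is then efficient exactly when
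the max-delay is $0$. The probability of a positive max-delay is at least the
expected max-delay, with equality for all-or-nothing mechanisms. Now apply
Theorem~\ref{thm:max}.
\end{proof}

The classical all-or-nothing mechanisms behave very differently.

\begin{proposition}\label{prop:unanimous}
A largest unanimous mechanism~\cite{Ohseto2000}, such as serial cost sharing,
serves everybody with probability at most $e^{-\kappa c}$.
\end{proposition}

\begin{proof}
Such a mechanism has fixed shares $c_i\ge0$ for the grand coalition, with
$\sum_ic_i=c$. It serves everybody only if $v_i\ge c_i$ for all $i$. Each of
these independent events has probability at most $e^{-\kappa c_i}$.
\end{proof}

\begin{example}
Let the types be uniform and $c=n/20$, so that $o^*=1/2$ and $R^*=1/4$. The
optimal expected max-delay tends to $1/5$. A single deadline mechanism reaches it
by making half of the agents wait until about time $1/5$. The wheel mechanism
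charges about $1/2$ to about $n/10$ agents. With probability tending to $4/5$, it
serves all the others immediately and for free.
\end{example}

\subsection{Max-Delay and Sum-Delay: Asymptotic Equivalence}

The price that is best for the max-delay need not be best for the sum-delay. A
mechanism with delays can trade one against the other, for instance by selling
different parts of the time period at different prices. We now show that
all-or-nothing mechanisms reproduce every such trade-off.

\begin{theorem}\label{thm:equiv}
Fix $\alpha\in(0,1)$, and let $c\to\infty$ with $c\le(1-\alpha)nR^*$. For each
$n$, take any Bayesian feasible mechanism, with expected max-delay $\delta$,
expected sum-delay $\sigma$ and delay curve $t$. There are deterministic feasible
all-or-nothing mechanisms whose corresponding quantities satisfy
\[
\delta'\le(1+o(1))\delta,\qquad
\sigma'\le(1+o(1))\sigma,\qquad
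\sup_{z\in[0,1]}\bigl(t'(z)-t(z)\bigr)\le o(c/n).
\]
\end{theorem}

We give each price in the price list its own group of agents. All groups share
one wheel, so their exclusions fall on the same profiles.

\begin{proof}
Write $D=c/(nR^*)$. Theorem~\ref{thm:max}(b) gives $\delta\ge(1-o(1))D$. So
Proposition~\ref{prop:menu} applies and gives a measure $\nu$. Since
$F(o)\ge\kappa o\ge\kappa R(o)$,
\[
\sigma=n\int t\,dF\ge n\int F\,d\nu\ge(1-o(1))\kappa c.
\]
Hence the claim about $t'$ implies the claim about $\sigma'$.

Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon\alpha/100$. For all large $n$, we
construct a mechanism with $\delta'\le(1+2\epsilon)\delta$ and
$t'\le t+3\epsilon D$. Letting $\epsilon$ tend to $0$ slowly then proves the
theorem. Implicit constants below may depend on $\epsilon$, $\alpha$ and $F$.

{\em Creating slack.} Let $\nu'$ be $(1-\epsilon)\nu$ plus an atom of mass
$\epsilon(1+\alpha)D$ at $o^*$. Put $w=|\nu'|$. We have
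$(1+\alpha)D\le1-\alpha^2$ and $D\le(1+o(1))\delta$. So for large $n$,
\begin{equation}\label{eq:slack}
w\le\min\{1,(1+\epsilon)\delta\},\qquad
n\int R\,d\nu'\ge(1+50\eta)c,\qquad
\nu'((z,1])\le t(z)+2\epsilon D.
\end{equation}

{\em Rounding the prices.} Round each price down to the grid
$\theta_g=(1-\eta)^g$, $g\ge0$. Let $m_g$ be the mass of $\nu'$ that moves to
$\theta_g$, and put $k_g=nm_gq(\theta_g)$. Then
$\sum_g\theta_gk_g\ge(1-\eta)(1+50\eta)c$.

Keep only the indices with $k_g\ge\eta^2c/\sqrt{\theta_g}$. There are finitely
many, because $k_g\le n$. Since $\sum_{g\ge0}\sqrt{\theta_g}\le2/\eta$, the
discarded indices contribute at most $2\eta c$ to $\sum_g\theta_gk_g$. From now
on $g$ ranges over the kept indices, which satisfy
\begin{equation}\label{eq:kept}
\sum_g\theta_gk_g\ge(1+46\eta)c,\qquad
\sum_g\frac1{k_g}\le\frac{2}{\eta^3c}\to0.
\end{equation}

{\em The mechanism.} Let $L_g=\lfloor(1-6\eta)k_g\rfloor$. For large $n$,
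\eqref{eq:kept} gives $L_g\ge(1-7\eta)k_g$ for all $g$, and hence
$\sum_gL_g\theta_g\ge c$. Scale the $\theta_g$ by a common factor to obtain prices
$o_g\le\theta_g$ with $\sum_gL_go_g=c$. Form disjoint groups $G_g$ of sizes
$\lfloor(1-\eta)nm_g/w\rfloor$, and use the wheel with these groups, prices and
quotas, and with parameters $w$ and $\eta$.

At least $\eta n$ agents belong to no group. They form the {\em reserve}, with
price $c/L_*$, where $L_*=\lceil c/o^*\rceil$. A set that misses some quota but
contains $L_*$ reserve agents is also declared solvent, and its first $L_*$
reserve agents are its payers. This is still a payer rule. The extension does not
affect whether a set that meets all quotas is exposed.

{\em Max-delay.} Let $S$ be the set of willing agents. The size $|S\cap G_g|$ is
binomial with mean at least $(1-\eta)k_g/w-1\ge(1-2\eta)k_g/w$. Call $S$ {\em
typical} if $|S\cap G_g|\ge(1-3\eta)k_g/w$ for all $g$. By Chebyshev's inequality
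and \eqref{eq:kept},
\begin{equation}\label{eq:typical}
\Pr(S\text{ is not typical})\le\sum_g\frac{2w}{\eta^2k_g}=O(w/c).
\end{equation}
For typical $S$, in the notation of Proposition~\ref{prop:wheel}, we have
$\lambda_g\ge(1-5\eta)k_g$, while $L_g\le(1-6\eta)k_g$. So
\[
\varphi\le\sum_ge^{-\eta^2k_g/2}\le\sum_g\frac2{\eta^2k_g}\to0.
\]
Proposition~\ref{prop:wheel} therefore applies to every typical $S$ when $n$ is
large. Somebody is excluded with probability at most
$(1+2\eta)w+O(w/c)\le(1+2\epsilon)\delta$. Fix a realization of the wheel that
attains this bound. The rest of the proof holds for every realization.

{\em Delay curve.} An agent $i$ of type $z$ is excluded only if $S+i$ is
insolvent, or if $i\in P(S+i)$ and $z<o_i$. The set $S+i$ is independent of
$v_i$, so $\Pr(i\in P(S+i))=\Pr(i\text{ pays})/q(o_i)$. Hence
\[
t'(z)\le\Pr(S\text{ is insolvent})
+\frac1n\sum_{i:o_i>z}\frac{\Pr(i\text{ pays})}{q(o_i)}.
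\]
At most $L_g$ members of $G_g$ pay. So this group contributes at most
$L_g/(nq(o_g))\le m_g$, and only when $\theta_g>z$. The groups together
contribute at most $\nu'((z,1])$. Reserve agents pay only if $S$ is not typical,
so by \eqref{eq:typical} they contribute $O(1/c)\cdot L_*/(nq(o^*))=O(1/n)$.

It remains to bound the probability of insolvency. If $c\ge n^{2/3}$, it is
$O(1/c)=o(c/n)$ by \eqref{eq:typical}. If $c<n^{2/3}$, the number of willing
reserve agents has mean at least $\eta nq(o^*)\ge2L_*$, and Chebyshev's inequality
gives $O(1/n)$. Since $c\to\infty$, we conclude from \eqref{eq:slack} that
$t'(z)\le t(z)+2\epsilon D+o(c/n)\le t(z)+3\epsilon D$ for all $z$.
\end{proof}

\subsection{Projects with a Fixed Cost}\label{sec:fixed}

For a fixed cost, Theorem~\ref{thm:max} shows that the optimal expected max-delay
is $\Theta(1/n)$ with or without delays. Asymptotically, the two optima differ by
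at most an absolute constant factor. Short and rare delays close the gap.

\begin{proposition}\label{prop:short}
Fix $c\ge1$, and let $d\to0$ with $nd\to\infty$. There are deterministic feasible
mechanisms with expected max-delay $(1+o(1))c/(nR^*)$, under which the
probability that anybody waits is at most $(1+o(1))c/(dnR^*)$.
\end{proposition}

\begin{proof}
Take the mechanism of Theorem~\ref{thm:max}(a) for the cost $c/d$. Use it to sell
a period of length $d$, with all payments multiplied by $d$. As in the single
deadline mechanisms of~\cite{Guo2023}, give agent $i$ a further period of length
$1-d$ for free if and only if the others can pay without her, that is, if $S-i$
is solvent. An agent who obtains total length $x$ has release time $1-x$. Her
free period does not depend on her report, so the mechanism is feasible.

The number of payers $L$ is $o(n)$, so $|S|>L$ except with probability
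$e^{-\Omega(n)}$. When $|S|>L$, everybody gets the free period, and each delay is
$d$ times the delay in the original mechanism. Both claims now follow from
Theorem~\ref{thm:max}, since $c/d\to\infty$.
\end{proof}

Without any delay, the gap can be real, because the number of payers is an
integer.

\begin{proposition}\label{prop:gap}
For $c=1$, every feasible all-or-nothing mechanism has expected max-delay at
least $(2-o(1))/n$.
\end{proposition}

\begin{proof}
Suppose the expected max-delay is at most $\delta=a/n$ for infinitely many $n$,
where $1\le a<2$. Then \eqref{eq:low} holds. In each realization of the
mechanism, agent $i$ faces a threshold $\theta_i\in[0,\infty]$ that does not
depend on $v_i$. She is served above it and excluded below it, and she pays
$\theta_i$ if served and $0$ otherwise. Thus
$\sum_i\Pr(\theta_i>z)\le nt(z)$.

The agents with $\theta_i\le z_0$ pay at most $n\int_0^{z_0}t=o(1)$ in
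expectation. Choose $m<1$ with $q(m)=1/2$. With probability $1-o(1)$, the project
is built and the agents with $\theta_i>z_0$ pay more than $m$ in total. Then
either two of them are served, or one of them pays more than $m$. In both cases
\[
X:=\sum_{i\text{ served},\ \theta_i>z_0}\frac1{q(\theta_i)}\ge2.
\]
But $EX\le\sum_i\Pr(\theta_i>z_0)\le nt(z_0)\le a+o(1)$, a contradiction.
\end{proof}

For a prior with $R^*>1/2$, such as a positive density concentrated near $0.9$,
Propositions~\ref{prop:short} and~\ref{prop:gap} show that
Theorem~\ref{thm:equiv} fails at $c=1$.

\section{Minimizing Worst-Case Max-Delay}

We now assume nothing about the type profile $\vec v$. Let $N(o)$ be the number
of types that are at least $o$, and put
\[
\Phi(\vec v)=\max_{0<o\le1}oN(o),\qquad
D^*(\vec v)=\min\left\{1,\frac{c}{\Phi(\vec v)}\right\}.
\]
This is the optimal deadline of~\cite{Guo2023}. It is the shortest period for
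which some coalition would split the cost equally, or $1$ if there is none. It
equals the max-delay of their optimal deadline mechanism, which is not
strategy-proof, whenever that mechanism has a free rider.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{center}\textbf{Sampled Wheel Mechanism}\end{center}
\begin{flushright}
Strategy-proofness: Yes\\
Individual rationality: Yes\\
Ex post budget balance: Yes
\end{flushright}
\begin{itemize}
\item If $n<c$, do not build. Otherwise, put each agent in a sample $A$
independently with probability $\epsilon=c^{-1/4}/20$. Let $N_A(o)$ count the
sampled agents who report at least $o$.
\item Among the prices $o=c/L$ with $L$ an integer and $c\le L\le n$, choose the
largest one that maximizes $oN_A(o)$.
\item Run the single price wheel mechanism with $L$ payers on the agents outside
$A$, using independent randomness. It decides whether to build.
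\item A sampled agent pays nothing. She is served if, given the other reports and
the random choices, the project would be built whatever she reported. Otherwise
she is excluded.
\end{itemize}}}
\bigskip

\begin{proposition}
The sampled wheel mechanism is feasible and all-or-nothing.
\end{proposition}

\begin{proof}
Fix the random choices. A sampled agent cannot affect her own outcome, and she is
served only if the project is built. The other agents cannot affect the price, so
Proposition~\ref{prop:feasible} applies to them and gives budget balance.
\end{proof}

\begin{theorem}\label{thm:priorfree}
There is an absolute constant $K$ such that, for all $n$, all $c\ge1$ and all
$\vec v\in[0,1]^n$, the sampled wheel mechanism serves every agent at time $0$
with probability at least
\[
1-\bigl(1+Kc^{-1/4}\bigr)D^*(\vec v).
\]
Conversely, fix $c\ge1$ and $a<1$. For large $n$, no feasible mechanism, even with
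delays, has expected max-delay at most $aD^*(\vec v)$ on every profile.
\end{theorem}

\begin{proof}
We may assume $\Phi>c$, so that $D^*=c/\Phi$. Put $\gamma=c/(c+1)$ and
$\rho=\gamma-5\epsilon$. Then $\rho\ge1/4$ and $1/\rho=1+O(c^{-1/4})$. We show
that somebody is excluded with probability at most
\begin{equation}\label{eq:target}
\frac{2}{\epsilon^3\Phi}+\frac{D^*}{\rho}\,\sup_{L\ge c}\frac{\Lambda(L)}{L}.
\end{equation}
The first term is $O(c^{-1/4})D^*$ and the second is $(1+O(c^{-1/4}))D^*$, so
this suffices. We may assume $\epsilon^2\Phi\ge2$ and $\rho\Phi\ge c$, since
otherwise \eqref{eq:target} exceeds $1$.

We use the H\'ajek--R\'enyi inequality~\cite{Hajek1955}. For independent
mean-zero variables $\xi_k$ and numbers $0<b_1\le b_2\le\cdots$, it states that
\[
\Pr\bigl(|\xi_1+\cdots+\xi_k|\ge b_k\text{ for some }k\bigr)
\le\sum_k\frac{\operatorname{Var}\xi_k}{b_k^2}.
\]
Order the agents by decreasing type. Let $\xi_k$ be the indicator that the $k$th
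agent is sampled, minus $\epsilon$, and let $b_k=\epsilon^2\max\{k,\Phi\}$. We
have $\sum_k\max\{k,\Phi\}^{-2}\le2/\Phi$. Also $o\max\{N(o),\Phi\}\le\Phi$ for
$o\le1$. So except with probability $2/(\epsilon^3\Phi)$,
\begin{equation}\label{eq:sample}
|oN_A(o)-\epsilon\,oN(o)|\le\epsilon^2\Phi\qquad\text{for all }o\in(0,1].
\end{equation}
Fix a sample for which this holds. Below, $N$ and $N_A$ refer to the true types.

Let $o_1$ attain $\Phi$, and put $o_0=c/\lceil c/o_1\rceil$. This is an allowed
price, because $c/o_1<N(o_1)\le n$. We have $\gamma o_1\le o_0\le o_1$, so
$o_0N(o_0)\ge\gamma\Phi$.

Let $o=c/L$ be the price chosen when at most one sampled agent misreports. One
report changes the sample revenue at any price by at most $1$, so
$oN_A(o)\ge o_0N_A(o_0)-2$. Apply \eqref{eq:sample} at $o$ and at $o_0$, and use
$2\le\epsilon^2\Phi$. This gives $oN(o)\ge(\gamma-3\epsilon)\Phi$. By
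\eqref{eq:sample} again, $oN_A(o)\le2\epsilon\Phi$. So the set $S$ of willing
agents outside $A$ satisfies
\[
o|S|\ge\rho\Phi\ge c.
\]
Thus $|S|\ge L$, and the project is built. Since this holds after any single
misreport in $A$, all sampled agents are served. By Corollary~\ref{cor:single},
some other agent is excluded with probability at most
\[
\frac{\Lambda(L)}{|S|}=\frac{\Lambda(L)}{L}\cdot\frac{c}{o|S|}
\le\frac{\Lambda(L)}{L}\cdot\frac{D^*}{\rho}.
\]
This proves \eqref{eq:target}.

For the converse, draw the types from the uniform prior. By
\eqref{eq:chernoff}, $\Phi\ge o^*N(o^*)\ge(1-n^{-1/4})nR^*$ except with
probability $o(1/n)$. So $ED^*\le(1+o(1))c/(nR^*)$, and a guarantee of $aD^*$
would contradict Theorem~\ref{thm:max}(b).
\end{proof}

\section{Conclusion and Future Work}

A deadline makes free riders wait a little on almost every profile. The wheel
obtains the same payments by excluding them together on a small set of profiles.
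Under our assumptions on the prior, and for a growing cost that stays a constant
factor below the monopoly revenue, this loses nothing asymptotically in the
expected max-delay or sum-delay. In that range, delays, randomization and the
Bayesian constraints do not improve the trade-off between the two objectives.
Without a prior, the probability that anybody waits can be brought within a
factor $1+O(c^{-1/4})$ of the optimal deadline.

Several questions remain. We have not determined the optimal constant for
all-or-nothing mechanisms at a fixed cost, and our constants are large when $c$
is small. Theorem~\ref{thm:equiv} assumes identically distributed types, and it
would be useful to know for which other priors it holds. Finally, an agent's
report changes the offers made to others, and we claim no protection against
coalitions. Delays may be worth much more when agents can collude.

\end{document}
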